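\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the convexity of chance constraints\\ with elliptical rows and a Gumbel--Hougaard copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint chance constraint requires a random system of inequalities to hold with a prescribed probability. Zhang and Lisser gave an explicit probability level above which the feasible set is convex, for elliptical rows coupled by a Gumbel--Hougaard copula whose exponent may depend on the decision vector. We give a short, self-contained proof of their theorem with the same level. A single sum-of-squares identity replaces the eigenvalue computations and the geometric search for thresholds. The proof uses no auxiliary weights, and it gives strict convexity relative to the domain without a positive definiteness hypothesis. We also show that the hypothesis on the exponent forces it to be constant. Finally, we prove convexity under two weaker forms of that hypothesis and give a counterexample to a third.
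\end{abstract}

\section{Introduction}

This paper concerns the chance constrained linear program
\[
\min c^Tx \quad\text{s.t.}\quad \mathbb P(Vx\le D)\ge p,\quad x\in X.
\]
Here $X\subseteq\mathbb R^N$ is closed and convex, $D\in\mathbb R^K$, $p\in(0,1]$, and the $K\times N$ matrix $V$ has random rows $v_1^T,\dots,v_K^T$. We ask when the set
\[
S(p):=\{x\in X:\mathbb P(Vx\le D)\ge p\}
\]
is convex. Convexity for all sufficiently large $p$ is known as \emph{eventual convexity}.

Henrion and Strugarek \cite{HS08} established eventual convexity for independent Gaussian rows. They wrote the probability of each row as $F\circ g$, and matched the convexity of a negative power $g^{-\alpha}$ with the concavity of $z\mapsto F(z^{-1/\alpha})$. Van Ackooij \cite{vA15} isolated the latter property under the name of revealed concavity. In \cite{HS11}, Henrion and Strugarek introduced copulas into the problem and used the concavity of the Gumbel--Hougaard copula in logarithmic coordinates. Cheng, Houda and Lisser \cite{CHL14} treated elliptical rows with a fixed Archimedean copula, splitting the joint constraint by means of weights $y_i$. Nguyen, Lisser and Liu \cite{NLL23} allowed the exponent $\kappa$ of a Gumbel--Hougaard copula to depend on $x$, on domains that stay away from the origin.

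The main result of Zhang and Lisser \cite[Theorem 14]{ZL25} admits the origin and lowers the probability threshold. Its proof has three parts. The first, inspired by Minoux and Zorgati \cite{MZ16}, computes eigenvalues associated with the Hessian of $g^r$ in five ranges of $r$, and extracts thresholds from the position of a line relative to a conic. The second studies the joint convexity of $U(x,y)=p^{y^{\kappa(x)}}$ by Schur complements. The third deals with the origin by star-shapedness and a case analysis. The later paper \cite{ZL26} of the same authors concerns separable constraints rather than random matrices.

We keep the composition idea of \cite{HS08} and the logarithmic coordinates of \cite{HS11}, and replace all three parts. The first becomes one second derivative along a line, whose sign is read off from identity \eqref{sos}. Rows with $D_i\le0$ are disposed of by the Cauchy--Schwarz inequality. The second part becomes a limit: letting $y\to1$ in the hypothesis of \cite{ZL25} shows that $\kappa$ is constant. The third part is not needed, because $g^{-\alpha}$ is continuously differentiable at the origin. No result of the papers above is used.

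Since a varying $\kappa$ was one of the aims of \cite{ZL25}, we also examine weaker readings of its hypothesis, which involves a constant $d$. The convexity holds for an \emph{arbitrary} $d>0$ whenever $X$ has an interior point or contains the origin. It also holds for non-constant $\kappa$ when the weights are fixed or suitably restricted. It fails, for every $d>0$, if the weights are free and the probability is replaced by a copula formula that need not come from a random matrix.

Section \ref{sec:main} contains the statement and the whole proof of the theorem. Section \ref{sec:ext} gives the two extensions, and Section \ref{sec:ex} the counterexample.

\section{Eventual convexity with elliptical rows and a copula}\label{sec:main}

Sections \ref{sec:prelim} and \ref{sec:ref} fix the notation and the assumptions on the rows. Sections \ref{sec:z} and \ref{sec:kappa} prove one lemma each, and Section \ref{sec:S} combines them.

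\subsection{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_q$ for the $\ell_q$ norm and $\|x\|_\Sigma:=\sqrt{x^T\Sigma x}$ for a positive definite matrix $\Sigma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\max_{x\ne0}\frac{|\mu^Tx|}{\|x\|_\Sigma}=\sqrt{\mu^T\Sigma^{-1}\mu}=:m .
\end{equation}

\begin{definition}
A random vector $v$ is \textbf{elliptical} with location $\mu$, positive definite scale matrix $\Sigma$ and generator $\Phi$ if $\mathbb E\,e^{\mathrm i x^T(v-\mu)}=\Phi(\|x\|_\Sigma^2)$ for all $x$.
\end{definition}

\begin{definition}
A set $S\subseteq X$ is \textbf{strictly convex in $X$} if every point lying strictly between two distinct points of $S$ has a neighborhood $W$ with $W\cap X\subseteq S$.
\end{definition}

Such a set is convex. It is strictly convex in the usual sense whenever $X$ is, for instance when $X$ is a ball or $\mathbb R^N$.

\subsection{Reformulation of the constraint}\label{sec:ref}

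Throughout, $v_i$ is elliptical with parameters $\mu_i,\Sigma_i,\Phi_i$, and $m_i$ is the corresponding number \eqref{cs}. For $x\neq0$ put
\[
\xi_i(x):=\frac{(v_i-\mu_i)^Tx}{\|x\|_{\Sigma_i}},\qquad
g_i(x):=\frac{D_i-\mu_i^Tx}{\|x\|_{\Sigma_i}},
\]
so that $Vx\le D$ is the event $\xi(x)\le g(x)$. The variable $\xi_i(x)$ has characteristic function $\Phi_i(t^2)$. Hence it is symmetric, and its distribution function $F_i$ does not depend on $x$. Keeping a single row of the system gives
\begin{equation}\label{row}
F_i(g_i(x))\ge p\qquad\text{for all } x\in S(p)\setminus\{0\}.
\end{equation}

\begin{assumption}\label{A1}
There is a function $\kappa:X\to(0,1]$ such that, for $x\in X\setminus\{0\}$, the vector $\xi(x)$ has the Gumbel--Hougaard copula with generator $(-\ln t)^{1/\kappa(x)}$. That is,
\begin{equation}\label{copula}
-\ln\mathbb P(\xi(x)\le t)=\bigl\|\bigl(-\ln F_1(t_1),\dots,-\ln F_K(t_K)\bigr)\bigr\|_{1/\kappa(x)},\qquad t\in\mathbb R^K .
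\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
For each $i$ with $D_i\le0$, we have $p>F_i(m_i)$. For each $i$ with $D_i>0$, there are $\alpha_i>1$ and $\tau_i>0$ such that
\[
z\mapsto F_i(z^{-1/\alpha_i})\ \text{ is concave on }(0,\tau_i^{-\alpha_i}),\qquad
\tau_i\ge\frac{\alpha_i+1}{\alpha_i-1}\,m_i,\qquad p>F_i(\tau_i).
\]
\end{assumption}

\begin{remark}[Assumption 2 of \cite{ZL25} implies ours]\label{rem:thr}
We drop the index $i$. In \cite{ZL25}, each row comes with an exponent $r$, the value $0$ being replaced by a number in $(-1,0)$, and with a number $t^{**}>0$. For $r<0$, the function $F(z^{1/r})$ is assumed concave on $(0,t^{**}]$. The level $p$ exceeds $F((t^{**})^{1/r})$ and $F(\sqrt{\theta^*})$, where $\theta^*$ is taken from the list in \cite[Theorem 6]{ZL25}.

Let $D\le0$, and put $M^2:=\|\mu\|_2^2/\lambda_{\min}(\Sigma)\ge m^2$. The listed values are
\[
m^2,\qquad \frac{m^2+(-2-r)M^2}{-1-r}\ \ (r\le-2),\qquad
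\frac{m^2}{-1-r}\ \ (-2<r<-1),\qquad m^2+(2+r)M^2\ \ (r\ge-1).
\]
Each is at least $m^2$, so $p>F(m)$.

Let $D>0$. Then $\theta^*$ is defined only for $r=-\alpha<-1$, and it is $0$ if $\mu=0$. Otherwise it is expressed through a quantity $\tilde m=\|\mu\|_2/\sqrt{\lambda_{\mu,\min}}$, which is by definition the maximum in \eqref{cs}. Thus $\tilde m=m$, and the applicable entry of the list is
\[
\sqrt{\theta^*}=\frac{\alpha\tilde m+\sqrt{(2-\alpha)\tilde m^2+(\alpha-1)m^2}}{\alpha-1}=\frac{\alpha+1}{\alpha-1}\,m .
\]
So we may take $\tau=\max\{\sqrt{\theta^*},(t^{**})^{1/r}\}$.
\end{remark}

\subsection{Strict convexity of $g_i^{-\alpha_i}$}\label{sec:z}

The following lemma is the heart of the proof.

\begin{lemma}\label{lem:z}
Let $b,\tau>0$ and $\alpha>1$, with $\tau\ge m(\alpha+1)/(\alpha-1)$. Then
\[
z(x):=\left(\frac{\|x\|_\Sigma}{b-\mu^Tx}\right)^{\alpha}
\]
is strictly convex on the open convex set $G:=\{x\in\mathbb R^N:\tau\|x\|_\Sigma<b-\mu^Tx\}$.
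\end{lemma}

\begin{proof}
Put $\rho:=(\alpha-1)/(\alpha+1)\in(0,1)$, $\sigma:=\|x\|_\Sigma$ and $\ell:=b-\mu^Tx$. We differentiate at a point $x\in G\setminus\{0\}$ along a line with direction $u$, where $\|u\|_\Sigma=1$. Set $a:=\sigma'$ and $s:=-\sigma\ell'/\ell$. By the triangle inequality and \eqref{cs},
\[
|a|\le1,\qquad |s|\le m\sigma/\ell\le\rho\tau\sigma/\ell<\rho .
\]
From $(\sigma^2)''=2$ we get $\sigma\sigma''=1-a^2$. Hence
\[
(\ln z)'=\frac{\alpha(a+s)}{\sigma},\qquad (\ln z)''=\frac{\alpha(1-2a^2+s^2)}{\sigma^2},
\]
and therefore
\begin{equation}\label{sos}
\frac{\sigma^2z''}{\alpha z}=\alpha(a+s)^2+1-2a^2+s^2
=\frac{\alpha}{\rho}(\rho a+s)^2+(1-\rho)(1-a^2)+\frac{\rho^2-s^2}{\rho}>0 .
\end{equation}
The second equality is a comparison of coefficients, using $(\alpha+1)\rho=\alpha-1$. On a line $x=tu$ through the origin, $z=|t|^\alpha\ell^{-\alpha}$ is continuously differentiable because $\alpha>1$. Thus $z'$ is strictly increasing along every segment in $G$.
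\end{proof}

\begin{remark}
The threshold is not new: it is that of \cite{ZL25}, and for $\Sigma=I$ it is that of \cite{CHL14}. Its optimality, shown in \cite{ZL25}, can also be read off from \eqref{sos}. Let $\mu\ne0$. On the ray spanned by $-\Sigma^{-1}\mu$ we have $a=1$ and $s=-m/g$, where $g=\ell/\sigma$ takes all values in $(m,\infty)$. There $\sigma^2z''/(\alpha z)=(\alpha+1)(1+s)(\rho+s)$, which is negative for $m<g<m/\rho$.
\end{remark}

\subsection{Constancy of $\kappa$}\label{sec:kappa}

For $x\in X$ and $y\in(0,1)$, write $\kappa=\kappa(x)$, $L:=-\ln y$ and $\beta:=1+y^{\kappa}\ln p$. In this notation, the two auxiliary functions of \cite[Section 2.4]{ZL25} are
\[
\varphi_1:=\kappa L(1-\beta\kappa),\qquad
\varphi_2:=\beta\kappa L^2(1-\beta\kappa)+(1-\beta\kappa L)^2 .
\]

\begin{assumption}\label{A3}
The function $\kappa$ is twice differentiable, and for every $y\in(0,1)$ there is $d>0$ such that, at all points of $X$,
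\begin{gather}
d\,\kappa\,\varphi_2\le\varphi_1,\label{adm}\\
d\,\kappa\,\nabla^2\kappa-\nabla\kappa\,\nabla\kappa^T\succeq0 .\label{mat}
\end{gather}
\end{assumption}

\begin{remark}\label{rem:d}
Condition \eqref{mat} is Assumption 4 of \cite{ZL25}, and \eqref{adm} is the property by which $d$ is introduced in \cite[Lemma 9]{ZL25}. That lemma is stated with one $d$ for all $y\in(0,1)$, but its proof produces a $d$ that depends on $y$. The proof below shows that no single $d>0$ can serve for all $y$. We therefore let $d$ depend on $y$. This weakens the printed hypothesis and makes it satisfiable: for $p<1$, every constant $\kappa$ satisfies it.
\end{remark}

\begin{lemma}\label{lem:kappa}
Under Assumption \ref{A3}, $\kappa$ is constant on $X$. If, moreover, the matrix in \eqref{mat} is positive definite for some $d$, then $X$ has at most one point.
\end{lemma}

\begin{proof}
Fix $x\in X$ and let $y\to1$. Then $\varphi_1\to0$ and $\varphi_2\to1$, so $d\to0$ by \eqref{adm}. Passing to the limit in \eqref{mat} gives $\nabla\kappa(x)=0$. As $X$ is convex, $\kappa$ is constant. The quadratic form of \eqref{mat} then vanishes in the direction of any segment contained in $X$, which gives the second assertion.
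\end{proof}

\subsection{Convexity of $S(p)$}\label{sec:S}

By Remarks \ref{rem:thr} and \ref{rem:d}, the next theorem contains both assertions of \cite[Theorem 14]{ZL25}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the set $S(p)$ is convex, and it is strictly convex in $X$. If the matrix in \eqref{mat} is positive definite, then $S(p)$ is strictly convex in the usual sense.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:kappa}, the last assertion is trivial and $q:=1/\kappa\ge1$ is a constant.

Suppose that $D_i\le0$ for some $i$. Then \eqref{cs} gives $F_i(g_i(x))\le F_i(m_i)<p$ for all $x\ne0$. So $S(p)\subseteq\{0\}$ by \eqref{row}, and there is nothing to prove.

Now let all $D_i$ be positive. Let $z_i$ and $G_i$ be given by Lemma \ref{lem:z} for the data $D_i,\tau_i,\alpha_i,\mu_i,\Sigma_i$. Thus $z_i(0)=0$, and $z_i=g_i^{-\alpha_i}$ elsewhere on $G_i$. Put $z:=(z_1,\dots,z_K)$ and $G:=\bigcap_iG_i$. The set $G$ contains the origin. It also contains every nonzero $x\in S(p)$, because \eqref{row} and $p>F_i(\tau_i)$ force $g_i(x)>\tau_i$.

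On the box $\prod_i[0,\tau_i^{-\alpha_i})$ define
\[
\Lambda(w):=\bigl\|\bigl(-\ln F_1(w_1^{-1/\alpha_1}),\dots,-\ln F_K(w_K^{-1/\alpha_K})\bigr)\bigr\|_q ,
\]
where an entry with $w_i=0$ takes its limiting value $0$. Each entry is nonnegative and nondecreasing. It is also convex, being the negative logarithm of a positive concave function. The $\ell_q$ norm is convex and nondecreasing on the nonnegative orthant. Hence $\Lambda$ is convex and nondecreasing in each variable. By \eqref{copula},
\[
S(p)=\{x\in X\cap G:\ \Lambda(z(x))\le-\ln p\}.
\]
This includes $x=0$, where the probability is $1$ and $\Lambda(z(0))=0$.

Take distinct $x_0,x_1\in S(p)$ and $\lambda\in(0,1)$, and put $x_\lambda:=(1-\lambda)x_0+\lambda x_1$. By Lemma \ref{lem:z}, the inequality
\[
z(x)<(1-\lambda)z(x_0)+\lambda z(x_1)
\]
holds in every coordinate at $x=x_\lambda$. By continuity it holds on a neighborhood $W\subseteq G$ of $x_\lambda$. For $x\in W$, the monotonicity and convexity of $\Lambda$ give
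\[
\Lambda(z(x))\le(1-\lambda)\Lambda(z(x_0))+\lambda\Lambda(z(x_1))\le-\ln p .
\]
Thus $W\cap X\subseteq S(p)$.
\end{proof}

\begin{remark}
Consider generalized hyperbolic rows $v_i=\mu_i+W_i\gamma_i+\sqrt{W_i}A_iZ_i$, with $Z_i$ standard normal and independent of $W_i$. If $\gamma_i$ is orthogonal to $X$, deleting the term $W_i\gamma_i$ leaves $Vx$ unchanged on $X$ and makes the rows elliptical. So the skewed case \cite[Theorem 19]{ZL25} is covered as well.
\end{remark}

\section{Extensions under weaker conditions on the exponent}\label{sec:ext}

Lemma \ref{lem:kappa} uses \eqref{adm} for $y$ close to $1$. In the simulation of \cite[Section 4.1]{ZL25}, however, $d$ is the value belonging to the single weight $y=1/K$. This section shows what remains true with such a fixed $d$.

\subsection{Convexity with an arbitrary constant $d$}

Condition \eqref{adm} can be dropped altogether if the affine hull of $X$ contains the origin. This covers every $X$ that contains the origin. It also covers every $X$ with nonempty interior, which is the case in which a function on $X$ determines its Hessian matrix.

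\begin{theorem}\label{thm:anyd}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0\in\operatorname{aff}X$. Suppose that $\kappa$ is twice differentiable and satisfies \eqref{mat} for some $d>0$, or merely that $\nabla^2\kappa\succeq0$ on $X$. Then $S(p)$ is convex, and it is strictly convex in $X$.
\end{theorem}

\begin{proof}
By the proof of Theorem \ref{thm:main}, it is enough to show that \eqref{copula} holds with a constant exponent. Call row $i$ degenerate if $F_i(0)=1$. By symmetry, $F_i$ then takes only the values $0$ and $1$. If at most one row is nondegenerate, the right side of \eqref{copula} does not depend on $\kappa$, and we may take $\kappa\equiv1$.

Otherwise the finite vector $(-\ln F_i(0))_i$ has at least two positive entries, so its $\ell_q$ norm determines $q$. Since $\xi(tx)=\xi(x)$ for $t>0$, formula \eqref{copula} gives $\kappa(tx)=\kappa(x)$ whenever $x,tx\in X$. The set $E:=\operatorname{aff}X$ is a linear space, so $\nabla\kappa(x)^Tx=0$ on the relative interior of $X$. Differentiating this identity, we obtain
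\[
\nabla\kappa(x)^Tu=-u^T\nabla^2\kappa(x)\,x\qquad\text{for all } u\in E .
\]
The choice $u=x$ gives $x^T\nabla^2\kappa(x)x=0$, and hence $\nabla^2\kappa(x)x=0$ by semi-definiteness. Thus $\nabla\kappa(x)^Tu=0$ for all $u\in E$. So $\kappa$ is constant on the relative interior of $X$, and by continuity on $X$.
\end{proof}

We do not know whether the condition $0\in\operatorname{aff}X$ can be removed from this extension. Theorem \ref{thm:main} does not need it.

\subsection{Convexity with restricted weights}

The last proof shows that a non-constant, twice differentiable convex $\kappa$ on a ball cannot come from a random matrix with two nondegenerate rows. One may still give up Assumption \ref{A1} and use the copula formula as a model. For $p<1$ and $H_i(x):=\mathbb P(v_i^Tx\le D_i)$, this leads to the set
\[
\widetilde S(p):=\Bigl\{x\in X:\ \sum_{i=1}^K\Bigl(\frac{\ln H_i(x)}{\ln p}\Bigr)^{1/\kappa(x)}\le1\Bigr\}.
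\]
Let $Y$ be a convex set of weight vectors $y\in(0,1)^K$ with $\sum_iy_i=1$. The splitting used in \cite{CHL14,NLL23,ZL25} gives the subset
\[
S_Y(p):=\bigl\{x\in X:\ \text{there is } y\in Y\text{ with } H_i(x)\ge p^{y_i^{\kappa(x)}}\text{ for all } i\bigr\}\subseteq\widetilde S(p).
\]
Fixed weights correspond to a one-point set $Y$.

\begin{proposition}\label{prop:Y}
Let $p<1$, let Assumption \ref{A2} hold, and let $\kappa:X\to(0,1]$ be twice differentiable. Suppose that, for each coordinate of each vector in $Y$, conditions \eqref{adm} and \eqref{mat} hold on $X$ with some $d>0$. Then $S_Y(p)$ is convex, and it is strictly convex in $X$.
\end{proposition}

Here $\kappa$ need not be constant. The proof, given in Appendix \ref{app}, combines Lemma \ref{lem:z} with a one-variable version of the computation for $U$ in \cite{NLL23,ZL25}.

\section{An example with a non-convex feasible set}\label{sec:ex}

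With unrestricted weights, no fixed value of $d$ makes the model $\widetilde S(p)$ convex in general.

\begin{proposition}
Let $N=K=2$, $X=[1,3]^2$ and $p=0.97$. For every $d>0$ there are Student rows and a vector $D$ satisfying Assumption \ref{A2}, and a smooth $\kappa:X\to(0,1]$ for which the matrix in \eqref{mat} is positive definite, such that $\widetilde S(p)$ is not convex.
\end{proposition}

\begin{proof}
Let $n$ be large and $\varepsilon:=e^{-n}$. Put
\[
f(x):=3x_2-\tfrac14(x_1^2+x_2^2),\qquad \kappa:=1-f/n .
\]
On $X$ we have $0<f<9$, so $0<\kappa<1$. The matrix in \eqref{mat} equals $\frac{d\kappa}{2n}I-\frac1{n^2}\nabla f\nabla f^T$, which is positive definite on $X$ for large $n$.

Take centered Student rows with $4$ degrees of freedom and scale matrices $\Sigma_1=\operatorname{diag}(1,\varepsilon^2)$ and $\Sigma_2=\operatorname{diag}(\varepsilon^2,1)$. Then $F_1=F_2=F$, where $F'(t)=\frac38(1+t^2/4)^{-5/2}$. Define $D_1,D_2>0$ by
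\[
F(D_1)=p^{1-0.13\varepsilon},\qquad F(D_2)=p^{\varepsilon}.
\]
The function $t^3F'(t)$ decreases for $t\ge\sqrt6$, so $F(z^{-1/2})$ is concave on $(0,1/6]$. Also $F(\sqrt6)=\frac12+\frac3{10}\sqrt{2.4}<0.965$. Hence Assumption \ref{A2} holds with $\alpha_i=2$ and $\tau_i=\sqrt6$.

Fix $s\in\{1,2,3\}$, let $x=(1,s)$, and let $n\to\infty$. We have $g_1(x)=D_1+O(\varepsilon^2)$ and $g_2(x)\sim D_2/s\to\infty$. Since $-\ln F(t)\sim3t^{-4}$ as $t\to\infty$,
\[
\frac{\ln H_1(x)}{\ln p}=1-0.13\varepsilon+O(\varepsilon^2),\qquad
\frac{\ln H_2(x)}{\ln p}=\varepsilon s^4(1+o(1)).
\]
Moreover $1/\kappa=1+f/n+O(n^{-2})$, so $\varepsilon^{1/\kappa}\sim\varepsilon e^{-f}$. The sum defining $\widetilde S(p)$ is therefore
\[
1+\varepsilon\bigl(s^4e^{-f(1,s)}-0.13+o(1)\bigr).
\]
For $s=1,2,3$, the values of $s^4e^{-f(1,s)}$ are
\[
e^{-5/2}=0.082\ldots,\qquad 16e^{-19/4}=0.138\ldots,\qquad 81e^{-13/2}=0.121\ldots
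\]
So, for large $n$, the set $\widetilde S(p)$ contains $(1,1)$ and $(1,3)$ but not their midpoint.
\end{proof}

\section{Conclusion}

The convexity theorem of Zhang and Lisser follows, with its original threshold, from identity \eqref{sos} and the convexity of the $\ell_q$ norm. The same argument covers the origin and gives strict convexity in $X$. The hypotheses of that theorem allow only a constant copula exponent. For a varying exponent satisfying the matrix inequality with a fixed $d$, the copula formula gives a convex set when the weights are suitably restricted, but not in general.

\begin{thebibliography}{9}

\bibitem{HS08} R. Henrion and C. Strugarek, Convexity of chance constraints with independent random variables. \emph{Computational Optimization and Applications} 41 (2008), 263--276.

\bibitem{vA15} W. van Ackooij, Eventual convexity of chance constrained feasible sets. \emph{Optimization} 64 (2015), 1263--1284.

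\bibitem{HS11} R. Henrion and C. Strugarek, Convexity of chance constraints with dependent random variables: the use of copulae. In \emph{Stochastic Optimization Methods in Finance and Energy}, Springer, 2011, 427--439.

\bibitem{CHL14} J. Cheng, M. Houda and A. Lisser, Second-order cone programming approach for elliptically distributed joint probabilistic constraints with dependent rows. Optimization Online, preprint 4363, 2014.

\bibitem{NLL23} H. N. Nguyen, A. Lisser and J. Liu, Convexity of linear joint chance constrained optimization with elliptically distributed dependent rows. \emph{Results in Control and Optimization} 12 (2023), 100285.

\bibitem{ZL25} H. Zhang and A. Lisser, Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153, 2025.

\bibitem{MZ16} M. Minoux and R. Zorgati, Convexity of Gaussian chance constraints and of related probability maximization problems. \emph{Computational Statistics} 31 (2016), 387--408.

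\bibitem{ZL26} H. Zhang and A. Lisser, Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403, 2026.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:Y}}\label{app}

Let $J$ be the projection of $Y$ on one coordinate. We first show that $U(x,y)=p^{y^{\kappa(x)}}$ is convex on $X\times J$. Differentiate along a segment in $X\times J$ and put $\eta:=y'/y$. The function $w:=\kappa\ln y$ satisfies
\[
w'=\kappa\eta-L\kappa',\qquad w''=-L\kappa''+2\kappa'\eta-\kappa\eta^2 .
\]
Assumption \ref{A2} gives $p>1/2$, so $0<\beta<1$. From $U=\exp(e^w\ln p)$ we obtain
\[
\frac{U''}{(1-\beta)U}=-w''-\beta (w')^2
=\kappa(1-\beta\kappa)\eta^2-2(1-\beta\kappa L)\kappa'\eta+L\kappa''-\beta L^2(\kappa')^2 .
\]
This quadratic in $\eta$ has a positive leading coefficient, and its discriminant is $4(\varphi_2(\kappa')^2-\varphi_1\kappa'')$. We have $\varphi_2\ge0$, and $\kappa''\ge0$ by \eqref{mat}. So \eqref{mat} and \eqref{adm} give $\varphi_2(\kappa')^2\le d\kappa\varphi_2\kappa''\le\varphi_1\kappa''$. Hence $U''\ge0$.

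Since $U\ge p$, inequality \eqref{row} holds on $S_Y(p)\setminus\{0\}$. As in the proof of Theorem \ref{thm:main}, we may therefore assume that all $D_i$ are positive and that $S_Y(p)\subseteq G$. On $G$ we have $H_i=h_i\circ z_i$, where $h_i(t):=F_i(t^{-1/\alpha_i})$, with $h_i(0):=1$, is continuous and concave on $[0,\tau_i^{-\alpha_i})$.

Take distinct $x_0,x_1\in S_Y(p)$ with weight vectors $y^0,y^1\in Y$, and let $\lambda\in(0,1)$. Let $x_\lambda$, $\bar y$ and $\bar z$ be the convex combinations, with coefficients $1-\lambda$ and $\lambda$, of the two points, of their weight vectors and of their images under $z$. The concavity of $h_i$ and the convexity of $U$ give $h_i(\bar z_i)\ge U(x_\lambda,\bar y_i)$. By Lemma \ref{lem:z}, $z_i(x_\lambda)=\delta_i\bar z_i$ with $0\le\delta_i<1$. As $U<1$,
\[
H_i(x_\lambda)\ge\delta_ih_i(\bar z_i)+(1-\delta_i)>U(x_\lambda,\bar y_i),\qquad i=1,\dots,K .
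\]
By continuity, $H_i(x)>U(x,\bar y_i)$ for all $i$ and all $x\in X$ near $x_\lambda$. Since $\bar y\in Y$, these points belong to $S_Y(p)$. \qed

\end{document}
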